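# A short analysis of two primal-dual affine scaling algorithms for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk, Roos and Terlaky (1998) stated iteration bounds for two primal-dual affine scaling algorithms for semidefinite programming. Both bounds are derived here, with the original step lengths, from a single elementary eigenvalue estimate. Let $\tau_0>1$ bound the centrality measure $\kappa$ of a strictly feasible starting pair, and let $L>0$ be the logarithm of the required reduction of the duality gap. The Dikin-type method stops within $\lceil\tau_0nL\rceil$ iterations. It keeps $\kappa\le\tau_0$ if $\tau_0\ge4/3$, and $\kappa\le2$ otherwise. The published theorem asserts $\kappa\le\tau_0$ in all cases, which we show to be false for every $\tau_0\in(1,4/3)$. The classical method stops within $\lceil\tau_0nL^2\rceil$ iterations and keeps $\kappa\le3\tau_0$, provided that $\tau_0nL^2\ge1$.

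**Keywords:** semidefinite programming, interior-point method, affine scaling, Dikin step, Nesterov-Todd scaling

## 1. Introduction

Affine scaling goes back to Dikin (1967). For linear programming, Monteiro et al. (1990) obtained an $O(nL^2)$ iteration bound for a primal-dual version, and Jansen et al. (1996) obtained $O(nL)$ with a direction that also has a centering effect. De Klerk et al. (1998) carried both methods over to semidefinite programming (SDP) by means of the Nesterov-Todd scaling. Their Theorems 4.1 and 6.1 are the subject of this paper.

The choice of scaling matters: Muramatsu and Vanderbei (1999) showed that several other primal-dual affine scaling directions can lead to a non-optimal point. Different affine scaling algorithms with better bounds are due to Berkelaar et al. (1999) and Renegar and Sondjaja (2014). Mohammad-Nezhad and Terlaky (2017) extended the Dikin-type method to symmetric cones.¹

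De Klerk et al. split the product of the new scaled iterates into a symmetric and a skew-symmetric part. Their analysis uses a continuation argument for feasibility, a second one for skew-symmetric perturbations, and a spectral radius bound for the second-order term. Each algorithm then needs its own step length lemma.

We write the two new scaled iterates as $M+B$ and $M-B$ instead. The eigenvalues of the midpoint $M$ and the Frobenius norm of $B$ are known exactly. The step is feasible if $\|B\|<\lambda_{\min}(M)$, and every eigenvalue of the product then equals $\|Mu\|^2-\|Bu\|^2$ for some unit vector $u$. This gives one short lemma, which replaces all the arguments just listed and serves both algorithms.

The ingredients are not new. Sum and difference of the scaled directions have the same norm, a fact used by De Klerk et al. (1998, Lemma 3.2) and in the full-step analyses of Darvay (2003) and Wang and Bai (2009). The midpoint is familiar from the $V$-space approach of Sturm and Zhang (1999), as a first-order approximation to the next scaled iterate. Bounding an eigenvalue of a nonsymmetric matrix through its quadratic form goes back to Bendixson (1902). The normalization of the largest complementarity product to one appears in the study of the Dikin process by Bruin et al. (2014). Our contribution is to combine these in Lemma 3.1, which is sharp enough to locate the threshold $4/3$ exactly.

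### 1.1. The semidefinite programming problem

Let $C,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. The primal and dual problems are

$$\min\{\operatorname{Tr}(CX):\ \operatorname{Tr}(A_iX)=b_i\ (i=1,\dots,m),\ X\succeq0\},$$

$$\max\Big\{b^Ty:\ \sum_i y_iA_i+Z=C,\ Z\succeq0\Big\}.$$

A feasible pair $(X,Z)$ has duality gap $\operatorname{Tr}(XZ)$. It is *strictly feasible* if $X\succ0$ and $Z\succ0$.

### 1.2. The search directions

At a strictly feasible pair, the Nesterov-Todd matrix $D=Z^{-1/2}(Z^{1/2}XZ^{1/2})^{1/2}Z^{-1/2}$ satisfies $DZD=X$. Both algorithms use symmetric directions with

$$\operatorname{Tr}(A_i\Delta X)=0\quad(i=1,\dots,m),\qquad \sum_i\Delta y_iA_i+\Delta Z=0,\tag{1}$$

so that the equality constraints are preserved. The remaining equation is

$$\Delta X+D\,\Delta Z\,D=\begin{cases}-XZX\big/\sqrt{\operatorname{Tr}((XZ)^2)}&\text{(Dikin step)},\\[2pt]-X&\text{(classical step)}.\end{cases}\tag{2}$$

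### 1.3. Measure of centrality

If $X,Z\succ0$, then $XZ$ is similar to $X^{1/2}ZX^{1/2}$ and so has real positive eigenvalues. Centrality is measured by

$$\kappa(XZ)=\frac{\lambda_{\max}(XZ)}{\lambda_{\min}(XZ)}.$$

We mostly work with the reciprocal $\omega=1/\kappa(XZ)\in(0,1]$.

### 1.4. The algorithms

> **Input.** A strictly feasible pair $(X^0,Z^0)$.
>
> **Parameters.** A number $\tau_0>1$ with $\kappa(X^0Z^0)\le\tau_0$;
> an accuracy $\varepsilon$ with $0<\varepsilon<\operatorname{Tr}(X^0Z^0)$;
> $L=\ln(\operatorname{Tr}(X^0Z^0)/\varepsilon)$;
> $\alpha=1/(\tau_0\sqrt n)$ for Dikin steps, and $\alpha=1/(\tau_0nL)$ for classical steps.
>
> **Iteration.** Start at $(X^0,Z^0)$. While $\operatorname{Tr}(XZ)>\varepsilon$, solve (1) and (2) and move to
> $X^+=X+\alpha\Delta X,\quad Z^+=Z+\alpha\Delta Z$.

Theorems 4.1 and 5.1 below give the results stated in the abstract. They depart from the published statements only where those cannot hold as written.

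- For Dikin steps, the conclusion $\kappa\le\tau_0$ requires $\tau_0\ge4/3$ (Proposition 4.1). Feasibility and the iteration bound hold for all $\tau_0>1$.
- Iteration bounds are rounded up. The rounding can be omitted when $L\ge2$.²
- For classical steps we assume $\tau_0nL^2\ge1$. Otherwise the published bound allows no iteration at all, and for very small $L$ the prescribed step is infeasible.

Section 2 puts the two steps in a common form, and Section 3 proves the eigenvalue estimate. Sections 4 and 5 apply it to the Dikin-type and the classical method respectively. Only elementary linear algebra and calculus are used.

### 1.5. Notation

We write $\|\cdot\|$ for the Frobenius norm of a matrix and the Euclidean norm of a vector. In particular, $\|Bu\|\le\|B\|$ for every unit vector $u$.

## 2. The two steps in the scaled space

Put $\sigma=\lambda_{\max}(XZ)^{1/2}$ and

$$V=\sigma^{-1}D^{-1/2}XD^{-1/2}=\sigma^{-1}D^{1/2}ZD^{1/2},$$

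$$D_X=\sigma^{-1}D^{-1/2}\Delta X\,D^{-1/2},\qquad D_Z=\sigma^{-1}D^{1/2}\Delta Z\,D^{1/2}.$$

Since $XZ$ is similar to $\sigma^2V^2$, the eigenvalues of $V\succ0$ are

$$\sqrt\omega=v_1\le\dots\le v_n=1.$$

The matrices $X^+$ and $Z^+$ are congruent to $V+\alpha D_X$ and $V+\alpha D_Z$, and $X^+Z^+$ is similar to $\sigma^2(V+\alpha D_X)(V+\alpha D_Z)$.

By (1), $D_Z$ lies in the span of the matrices $D^{1/2}A_iD^{1/2}$ and $D_X$ lies in its orthogonal complement. Thus $\operatorname{Tr}(D_XD_Z)=0$, and the directions are uniquely determined by the sum $D_X+D_Z$. By (2), this sum is $-V^3/\|V^2\|$ for the Dikin step and $-V$ for the classical step. In both cases

$$\alpha(D_X+D_Z)=-2hV^{2p-1},\qquad (p,h)=\begin{cases}\big(2,\ \alpha/(2\|V^2\|)\big)&\text{(Dikin step)},\\ (1,\ \alpha/2)&\text{(classical step)}.\end{cases}\tag{3}$$

Orthogonality gives $\operatorname{Tr}(X^+Z^+)=\sigma^2(\operatorname{Tr}V^2-2h\operatorname{Tr}V^{2p})$. With the Cauchy-Schwarz inequality $\operatorname{Tr}V^2\le\sqrt n\,\|V^2\|$, we obtain

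$$\frac{\operatorname{Tr}(X^+Z^+)}{\operatorname{Tr}(XZ)}=\begin{cases}1-\alpha\|V^2\|/\operatorname{Tr}V^2\ \le\ 1-\alpha/\sqrt n&\text{(Dikin step)},\\ 1-\alpha&\text{(classical step)}.\end{cases}\tag{4}$$

The iteration bounds will follow from (4) once the iterates are known to stay strictly feasible.

If $n=1$, a step multiplies one of $X,Z$ by $1-\alpha$ and leaves the other unchanged, and $\kappa=1$. The hypotheses of both theorems imply $\alpha<1$, so this case is settled. From now on $n\ge2$.

## 3. Feasibility and centrality after a step

**Lemma 3.1.** *Consider a step (3) from a strictly feasible pair. Suppose that $0<(2p-1)h<1$ and that*

$$\omega^+:=\frac{(1+h^2)\,\omega-2h\,\omega^p-h^2\operatorname{Tr}V^2}{(1-h)^2}>0.$$

*Then $(X^+,Z^+)$ is strictly feasible and $1/\kappa(X^+Z^+)\ge\omega^+$.*

**Proof:** Let $M=V-hV^{2p-1}$ and $B=\frac\alpha2(D_X-D_Z)$. By (3) and the orthogonality of $D_X$ and $D_Z$,

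$$V+\alpha D_X=M+B,\qquad V+\alpha D_Z=M-B,\qquad \|B\|=h\|V^{2p-1}\|.$$

The function $t-ht^{2p-1}$ is strictly increasing on $[0,1]$. Hence $M\succ0$, with extreme eigenvalues $v_1-hv_1^{2p-1}$ and $1-h$. Since all $v_i\le1$,

$$\begin{aligned}\lambda_{\min}(M)^2-\|B\|^2&=\omega-2h\omega^p-h^2\sum_{i\ge2}v_i^{4p-2}\\&\ge\omega-2h\omega^p-h^2(\operatorname{Tr}V^2-\omega)\ =\ (1-h)^2\omega^+.\end{aligned}\tag{5}$$

So $\|B\|<\lambda_{\min}(M)$, which gives $M\pm B\succ0$ and proves strict feasibility.

Each eigenvalue $\lambda$ of $(M+B)(M-B)$ is therefore real and has a real unit eigenvector $u$. Then

$$\lambda=(Mu+Bu)^T(Mu-Bu)=\|Mu\|^2-\|Bu\|^2.$$

This is at most $(1-h)^2$, and by (5) it is at least $(1-h)^2\omega^+$. ∎

## 4. Convergence and complexity of the Dikin step method

### 4.1. The iteration bound

**Theorem 4.1.** *With the input and parameters of Section 1.4, let $\tau=\tau_0$ if $\tau_0\ge4/3$, and $\tau=2$ if $1<\tau_0<4/3$. The Dikin step algorithm reaches $\operatorname{Tr}(XZ)\le\varepsilon$ within $\lceil\tau_0nL\rceil$ iterations. Every iterate is strictly feasible and satisfies $\kappa(XZ)\le\tau$.*

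**Proof:** Put $\theta=1/\tau$. In both cases $\tau_0\theta(1-\theta)\ge1/4$ and $\tau_0(1+\theta)>3/2$. Suppose that the current pair is strictly feasible with $\omega\ge\theta$, as the starting pair is. By the Cauchy-Schwarz inequality,

$$h\operatorname{Tr}V^2\le\frac{\alpha\sqrt n}2=\frac1{2\tau_0}\le2\theta(1-\theta).\tag{6}$$

Now $\operatorname{Tr}V^2\ge1+\omega\ge\max\{1+\theta,2\omega\}$, so the bound $h\operatorname{Tr}V^2\le1/(2\tau_0)$ gives $3h<1$ and $4h\omega<1$. The second inequality shows that $(1+h^2)t-2ht^2$ is increasing for $t\in[\theta,\omega]$. Together with (6), this yields

$$(1-h)^2\omega^+\ \ge\ (1+h^2)\theta-2h\theta^2-2h\theta(1-\theta)\ =\ (1-h)^2\theta.$$

By Lemma 3.1 and induction, all iterates are strictly feasible with $\kappa\le\tau$.

By (4), the gap after $k$ steps is at most $e^{-k/(\tau_0n)}\operatorname{Tr}(X^0Z^0)$. This is at most $\varepsilon$ once $k\ge\tau_0nL$. ∎

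### 4.2. A note on the threshold 4/3

This subsection is not used in the proof of either theorem. It shows that the case distinction in Theorem 4.1 is unavoidable.³

**Proposition 4.1.** *For each $\tau_0\in(1,4/3)$ and all sufficiently large $n$, there are an SDP, a strictly feasible pair with $\kappa(X^0Z^0)=\tau_0$, and an accuracy $\varepsilon$ for which the Dikin step algorithm returns a pair with $\kappa>\tau_0$.*

**Proof:** Let $\omega=1/\tau_0>3/4$ and $X^0=Z^0=V=\operatorname{diag}(\sqrt\omega,1,\dots,1)$, so that $D=I$ and $\sigma=1$. With $h$ as in (3), put

$$H=hV^3,\qquad B=\operatorname{diag}(\|H\|,0,\dots,0).$$

Take $m=1$, $A_1=B+H$, $b_1=\operatorname{Tr}(A_1V)$ and $C=V$. The starting pair is strictly feasible. Since $\|B\|=\|H\|$, the solution of (1) and (2) is given by $\alpha\Delta X=B-H$ and $\alpha\Delta Z=-B-H$.

Thus $X^+Z^+=(V-H)^2-B^2$ is diagonal, and its diagonal entries are positive by Theorem 4.1. The last $n-1$ of them equal $(1-h)^2$. The first equals

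$$(1-h)^2\omega+h\big[\,2\omega(1-\omega)-h(n-1+\omega)\,\big].$$

As $n\to\infty$,

$$h(n-1+\omega)=\frac{\omega\,(n-1+\omega)}{2\sqrt{n(n-1+\omega^2)}}\ \longrightarrow\ \frac\omega2\ >\ 2\omega(1-\omega).$$

For large $n$ the bracket is therefore negative, and $\kappa(X^+Z^+)>1/\omega=\tau_0$. With $\varepsilon=\operatorname{Tr}(X^+Z^+)$, the algorithm returns this pair. ∎

For $1<\tau_0<4/3$, a shorter step restores the bound $\kappa\le\tau_0$. Take $\theta=1/\tau_0$ and $\alpha=4\theta(1-\theta)/\sqrt n$. Then $h\operatorname{Tr}V^2\le2\theta(1-\theta)\le1/(2\tau_0)$, so both bounds in (6) hold. The proof of Theorem 4.1 goes through, with iteration bound $\lceil\tau_0^2nL/(4(\tau_0-1))\rceil$.

## 5. Analysis of the classical method

For the classical step, the lower bound on $\omega$ drops by a fixed amount at each iteration. It remains to add up these losses.

**Theorem 5.1.** *With the input and parameters of Section 1.4, suppose that $N:=\tau_0nL^2\ge1$. The classical algorithm reaches $\operatorname{Tr}(XZ)\le\varepsilon$ within $\lceil N\rceil$ iterations. Every iterate is strictly feasible and satisfies $\kappa(XZ)\le3\tau_0$.*

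**Proof:** We have $\alpha N=L$ and $\alpha^2=1/(\tau_0nN)<1/(2N)$. By (4), $\lceil N\rceil$ steps multiply the gap by at most $e^{-\alpha N}=e^{-L}$, so only feasibility and centrality are at issue.

Put $x=h/(1-h)=\alpha/(2-\alpha)<1$. For $p=1$, the quantity in Lemma 3.1 is

$$\omega^+=\omega-x^2\operatorname{Tr}V^2\ \ge\ \omega-\delta,\qquad\text{where }\ \delta:=nx^2=\frac1{\tau_0N(2-\alpha)^2}.\tag{7}$$

By induction, the $k$th iterate is strictly feasible and has $\omega\ge1/\tau_0-k\delta\ge1/(3\tau_0)$, as long as $k\delta\le2/(3\tau_0)$. If $N\ge2$, then $\alpha<1/2$ and $\lceil N\rceil\le3N/2$, whence

$$\lceil N\rceil\,\delta\le\frac32\cdot\frac49\cdot\frac1{\tau_0}=\frac2{3\tau_0}.$$

This proves the theorem for $N\ge2$.

In the borderline case $1\le N<2$ there are at most two steps. The first is covered by the induction above, since $\alpha<1/\sqrt2$ gives $(2-\alpha)^2>3/2$. If a second step is needed, then

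$$\alpha N=L>-\ln(1-\alpha)=\ln\frac{1+x}{1-x}\ge2x.$$

Hence $N>2/(2-\alpha)$ and $\delta<(1+x)/(4\tau_0)$. Inserting $\operatorname{Tr}V^2\le n-1+\omega$ and $\omega\ge1/\tau_0-\delta$ in (7), we find for the second step

$$\omega^+\ge(1-x^2)\Big(\frac1{\tau_0}-\delta\Big)+x^2-\delta\ \ge\ \frac1{\tau_0}-(2-x^2)\delta\ >\ \frac1{3\tau_0}.$$

The last inequality holds because $(1+x)(2-x^2)=\frac{337}{128}-x(x-\frac12)^2-2(x-\frac9{16})^2<\frac83$. Lemma 3.1 completes the proof. ∎

## Notes

1. We had access only to the abstract of that paper, and make no claim about its proofs or its range of parameters.

2. By (4), each step multiplies the gap by at most $1-\gamma$, where $\gamma=1/(\tau_0n)$ for Dikin steps and $\gamma=1/(\tau_0nL)$ for classical steps. Since $-\ln(1-\gamma)\ge2\gamma/(2-\gamma)$, the number of steps is at most $\lceil L/\gamma-L/2\rceil$. For $L\ge2$ this does not exceed $L/\gamma$.

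3. The proofs of Lemmas 3.4 and 6.3 of De Klerk et al. (1998) infer $\kappa(Q)\le\tau$ from inequalities of the form $aI+E\preceq Q\preceq bI+E\preceq\tau(aI+E)$. This inference is not valid in general: with $a=b$ and $E=Q-aI$, the inequalities hold for every $Q\succ0$ and every $\tau\ge1$. The proofs given here do not use it.
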